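# THE COST OF MISLEADING IN RATIONAL SECRET SHARING OVER AN ASYNCHRONOUS BROADCAST CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*We study rational secret sharing when a coalition would rather make another player output a wrong value than let everyone learn the secret. Moses and Pandu Rangan [1] proposed to meet this preference, on an asynchronous broadcast channel, with longer authentication tags and no additional rounds. We show that no scheme can do so against coalitions of half the players or more, and we determine how the time grows.*

*Let n players take part in an m-out-of-n scheme that is ε-resilient to coalitions of size t, where n/2 ≤ t < m and ε is sufficiently small. Let F ≥ 1 be the normalized gain from misleading an outsider. Fix the other utilities and a distribution of secrets for which guessing is unprofitable. Then the optimal expected number of rounds is $(nF)^{2t-n+1}$, up to a factor $2^{O(n)}$ that does not depend on F. The lower bound allows shares of any size. The protocol is information theoretic and has a non-interactive dealer.*

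*For t = 0.6n and fixed utilities, this gives $2^{\Theta(n\log n)}$ rounds. We show that a constant expected number of rounds suffices for the same problem on a synchronous, non-simultaneous channel.*

## 1. INTRODUCTION

### 1.1. Background

In *m-out-of-n* secret sharing [11], any *m* shares determine a secret and fewer shares reveal nothing about it. Halpern and Teague [2] asked how the secret can be reconstructed by players who want to learn it and who prefer that others do not.

When messages are not simultaneous, somebody learns the secret first and may then fall silent. The usual remedy [4, 5] is to play a sequence of games, each producing a candidate, without saying which candidate is the secret. A player who is abandoned outputs her latest candidate. By the time a cheater knows that a candidate is right, everyone has it.

Asharov and Lindell [3] noticed that this remedy creates a second attack. A cheater who leaves early makes the others output a wrong value. If her utility $U^f$ for this outcome exceeds her utility $U$ for a fair reconstruction, she will leave. They deterred the attack for two players by adding completely fake rounds.

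Moses and Pandu Rangan [1] considered an asynchronous broadcast channel and *k+1* honest players. Their Theorem 1 asserts ε-resilience to coalitions of size *m−1*. It also asserts that $U^f$ is handled in a time efficient manner: as $U^f$ grows, the authentication is strengthened and the number of games stays the same. We ask how far these two goals can be achieved together.

### 1.2. Our results

Let $U^-$ be the utility of not learning the secret. Let $t$ be the largest coalition size, with $n/2\le t<m$, and put

$$F=\frac{U^f-U}{U-U^-}>0,\qquad h=n-t,\qquad d=2t-n+1 .$$

A coalition earns $U^f$ if it misleads at least one outsider. It also gains if it learns the secret while some outsider does not. In this summary, the distribution of the secret and the utilities other than $U^f$ are fixed.

**A lower bound (Theorem 1).** For sufficiently small ε, every asynchronous scheme that is ε-resilient to coalitions of size $t$ takes

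$$\Omega\left(\frac{F^{d}}{n^2}\cdot\frac{t!}{h!}\right)$$

rounds in expectation. For $t=n-1$, any fixed preference for misleading, however slight, forces $2^{\Omega(n\log n)}$ rounds. A version of the bound, weaker by $2^{O(n)}$, holds when exclusivity is rewarded only if no outsider learns the secret, as in the analysis of [1].

**A protocol with the same exponent (Theorem 2).** Assume, as [1] does, that guessing the secret is unprofitable. For $F\ge1$ and every $\varepsilon>0$ we give a scheme that takes $2^{O(n)}(nF)^d$ expected rounds. For fixed $n$ and sufficiently small ε, the optimum is therefore $\Theta(F^{2t-n+1})$. As in [5], a player who is kept waiting forever outputs her current guess. We prove ε-resilience only, and claim neither strictness nor immunity to backward induction.

**A separation from synchronous broadcast (Theorem 3).** Under the same assumption on guessing, a synchronous non-simultaneous channel allows $(O(1+F))^{n/h}$ expected rounds. For $t=0.6n$ and $F\ge 1$ this is $O(F^{2.5})$, independently of $n$.

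These results also measure what honest players are worth. If the dealer knows that *k+1* players are honest, but not which ones, the coalitions to be deterred have size up to $t=\min(m-1,\,n-k-1)$. When this is at least $n/2$, the exponent of $F$ is exactly

$$\min(2m-n-1,\ \ n-2k-1).$$

### 1.3. Organization

Earlier work is reviewed in Section 2, and the model is fixed in Section 3. We prove the lower bound in Section 4 and give the asynchronous protocol in Section 5. Section 6 treats synchronous channels, and Section 7 lists open questions.

## 2. RELATED WORK

The closest work is [3]. It shows that, without simultaneous channels, a fair two-player mechanism cannot prevent misleading independently of $U^f$, and it gives a mechanism for known $U^f$. It also shows that dependence on the utilities is unavoidable for coalitions of size $n/2$. These are two-party arguments. We know of no earlier round lower bound for this problem that grows with the number of players. Our fake games generalize the completely fake rounds of [3].

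In [4], an information theoretic ε-equilibrium is obtained for non-simultaneous broadcast. In [5], cryptographic primitives give resilience to coalitions, even on asynchronous networks. Both assume that learning the secret is preferred to misleading others. We take from them the idea of hiding the true game among fake ones.

In [6], an honest minority gives fairness in two synchronous rounds, for deviations by individuals. In [7], a constant expected number of rounds is obtained for coalitions smaller than $n/2$. Independence of $U^f$ is obtained in [8] using time-delayed encryption, and in [9] using a dealer who returns at the end. Neither tool is available in our model.

The protocol of [1] does not contradict our bound, because its claim about large coalitions fails. Its masks and indicators are shared with threshold *k*. Any *k* long players can therefore locate the true game in advance. In that game they collect the other stage 1 shares and withhold their own. They learn the secret, and nobody else reaches stage 2.

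Our lower bound compares the outputs of abandoned players at consecutive steps, a method due to Cleve [10]. The new ingredient is Lemma 2, which shows that many abandoned players can only very rarely agree on a wrong value. Our authentication is a standard linear check in the style of [12].

## 3. DEFINITIONS AND ASSUMPTIONS

The set of players is $N=\{1,\dots,n\}$. The secret $y$ is drawn from a distribution $D$ on a finite set $Y$, and $b$ is its most likely value. Throughout, $n/2\le t<m\le n$. Note that $1\le h\le t$ and $d=t-h+1$.

### 3.1. Definitions

**Definition 3.1**: An *execution* is a sequence of steps. In each step one player receives some earlier broadcasts, may broadcast, and may overwrite her *register* with an element of $Y\cup\{\bot\}$. Registers start at $\bot$. A player's *output* is the eventual value of her register, or $\bot$ if there is none. An output is *wrong* if it lies in $Y\setminus\{y\}$. A schedule is *fair* if it activates every player infinitely often and eventually delivers every broadcast to everyone.

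**Definition 3.2**: In an *m-out-of-n scheme*, a dealer distributes shares and leaves. Any $m$ shares determine $y$, and any $m-1$ are independent of $y$. If all players follow the protocol under a fair schedule, then with probability one they all halt with output $y$. We regard a player's private coins as part of her share.

**Definition 3.3**: The *round robin schedule* activates $1,2,\dots,n,1,2,\dots$ and delivers all earlier broadcasts at each step. A *round* is $n$ steps. The *round complexity* of a scheme is the expected number of rounds until all players halt under this schedule.

**Definition 3.4**: A *coalition* pools its information and produces one output. The other players are *outsiders*. Its utility is as follows, where $U^-<U<U^+$ and $U<U^f$.

| | Coalition outputs $y$ | It does not |
|---|---|---|
| All outsiders output $y$ | $U$ | $U^-$ |
| Some outsider outputs $\bot$, none is wrong | $U^+$ | $U^-$ |
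| Some outsider is wrong | $\max(U^+,U^f)$ | $U^f$ |

We rescale so that $U^-=-1$ and $U=0$. Then $U^f=F$, and we write $\Delta=U^+$ and $c_0=1/(1+\Delta)$. This is the constant $c_0$ of [1].

In the *all-or-nothing variant*, $U^+$ is replaced by $U$ in the table whenever some outsider outputs $y$.

**Definition 3.5**: A scheme is *ε-resilient to coalitions of size t* if no coalition of at most $t$ players has a strategy with expected utility above ε when the outsiders follow the protocol.

**Definition 3.6**: Let $J$ be a set of $s\ge d$ players. A subset of $J$ is *admissible* if it equals $J$ or has fewer than $d$ elements. For a parameter $x>0$, define *weights* on admissible sets by

$$w(J)=1,\qquad w(I)=x\sum_{\text{admissible } I'\supsetneq I}w(I')\quad\text{for } I\ne J .$$

Let $W_s(x)$ be the total weight. Appendix A shows that

$$x^d\,\frac{s!}{(s-d+1)!}\ \le\ W_s(x)\ \le\ (1+x)^d\,\frac{s!}{(s-d+1)!}. \tag{1}$$

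In particular, $W_t(F)\ge F^d\,t!/h!$ and $W_d(F)\ge F^d\,d!$.

### 3.2. Assumptions

1. All $n$ players take part in the reconstruction.
2. Every broadcast, including one by a deviating player, eventually reaches everyone unchanged and with its sender identified.
3. As in [1], the deviating players control the schedule, subject to fairness. In particular, they can read each broadcast as soon as it is sent.
4. Players are computationally unbounded.

## 4. OUR LOWER BOUND

An asynchronous player cannot tell a slow partner from one who has left. A coalition can therefore hold back some of its members and let the others play along, to see what abandoned players would output. If it dislikes what it sees, it resumes at no cost. We show that this makes agreement on a wrong value very rare. Agreement is then such good evidence of the secret that it can only be allowed to appear very slowly.

For a set $S$ of $t$ players, the *S-run from τ* is the following execution. Everyone follows the protocol for the first $\tau$ steps of the round robin schedule. After that, the steps of players outside $S$ are skipped forever. All these runs are functions of the shares, so they are defined on one probability space.

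We use two properties of these runs.

- **(P1)** The outputs of $S$ in the $S$-run from $\tau$ are determined by the shares of $S$ and the broadcasts of the first $\tau$ steps.
- **(P2)** If step $\tau+1$ belongs to a member of $S$, then the $S$-runs from $\tau$ and from $\tau+1$ are identical.

Fix a scheme that is ε-resilient to coalitions of size $t$. The next two lemmas hold for both versions of the utilities.

**Lemma 1.** *Let $|S|=t$, and let $C\supseteq N\setminus S$ be a coalition of size at most $t$. Suppose that after $\sigma$ further steps of the $S$-run from $\tau$, the coalition can compute a value $v_\sigma\in Y\cup\{\bot\}$. Let $v$ be the eventual value of this sequence, or $\bot$ if there is none. Let $u$ be the utility of $C$ when it outputs $v$ and the outsiders output as in this run. Then*

$$E\big[u\cdot\mathbf 1_{v\ne\bot}\big]\le\varepsilon .$$

**Proof.** Fix an integer $M$. The coalition produces the $S$-run from $\tau$ by having the members of $N\setminus S$ store their incoming messages and do nothing. At the first $\sigma\ge M$ with $v_\sigma=\bot$ or $v_\sigma\ne v_M$, it returns to the round robin schedule and follows the protocol. If there is no such $\sigma$, it outputs $v_M$.

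If the coalition returns, the execution is a correct one under one of countably many fair schedules. Its utility is then $0$ almost surely. If it never returns, its utility is $u$. As $M\to\infty$, the event that it never returns increases to $\{v\ne\bot\}$. Each of these strategies earns at most ε, and $u$ is bounded, so the claim follows. □

**Lemma 2.** *Let $J\subseteq S$, with $|S|=t$ and $|J|=s\ge d$. The probability that all members of $J$ output the same wrong value in the $S$-run from $\tau$ is at most*

$$\frac1{W_s(F)}+\frac\varepsilon F .$$

**Proof.** Call this event $E_J$. For $I\subset J$ with $|I|<d$, let $E_I$ be the event that the members of $S$ with wrong outputs are exactly those of $I$, and that their outputs agree. The events $E_I$, for admissible $I$, are pairwise disjoint. Write $\mu(I)=\Pr(E_I)$.

We claim that, for $|I|<d$,

$$F\sum_{\text{admissible } I'\supsetneq I}\mu(I')\ -\ \mu(I)\ \le\ \varepsilon. \tag{2}$$

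Consider the coalition $C=(N\setminus S)\cup I$. Its size is at most $h+d-1=t$, and its outsiders are $S\setminus I$.

If $I$ is empty, let $C$ fall silent after step $\tau$, producing the $S$-run, and output $\bot$. It earns $-1$ on $E_\emptyset$ and $F$ otherwise. This gives (2).

If $I$ is not empty, let $v_\sigma$ be the common content of the registers of $I$, or $\bot$ if they differ. When $v\ne\bot$, there are three possibilities.

- The value $v$ is the secret. Then $u\ge0$.
- The value $v$ is wrong and no outsider is wrong. This is the event $E_I$, and $u=-1$.
- The value $v$ is wrong and some outsider is wrong. Then $u=F$. This case contains $E_{I'}$ for every admissible $I'\supsetneq I$.

Lemma 1 now gives (2).

Put $z=\mu(J)-\varepsilon/F$, and use the weights with parameter $F$. We show by downward induction that $\mu(I)\ge w(I)z$ for every admissible $I$. This is clear for $I=J$. For any other $I$, inequality (2) gives

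$$\mu(I)\ \ge\ F\Big(z+\sum_{\text{admissible } I',\ I\subsetneq I'\ne J}\mu(I')\Big)\ \ge\ w(I)\,z .$$

Summing over the disjoint events yields $1\ge W_s(F)\,z$. □

**Theorem 1.** *Let $n/2\le t<m\le n$, let $\Delta,F>0$ and $\varepsilon\ge0$, and put $\eta=\varepsilon(1+1/F)$. Consider an asynchronous m-out-of-n scheme that is ε-resilient to coalitions of size $t$.*

*(a) Its round complexity is at least*

$$\frac{\Delta\,(1-D(b))^2}{2n^2\,\big(1/W_t(F)+\eta\big)} .$$

*(b) If it is only assumed to be resilient for the all-or-nothing variant, its round complexity is at least*

$$\frac{(1-D(b))^2}{2n\,6^n\,(1+1/\Delta)\,\big(1/(F^d d!)+\eta\big)} .$$

**Proof.** For each part we define events $\Phi(\tau)$ and a number $\rho$ with the following properties.

1. $\Phi(\tau)$ holds if all players have halted by step $\tau$ of the round robin execution.
2. $\Pr(\Phi(0))\le D(b)$.
3. $\Pr(\Phi(\tau+1)\setminus\Phi(\tau))\le\rho$ for every $\tau$.

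The probability of halting by step $\tau$ is then at most $D(b)+\tau\rho$. So the round complexity is at least

$$\frac1n\sum_{\tau\ge0}\max\big(0,\ 1-D(b)-\tau\rho\big)\ \ge\ \frac{(1-D(b))^2}{2n\rho}. \tag{3}$$

**Part (a).** Place the players on a cycle, and call a set of consecutive players an *interval*. Let $A_S(\tau)$ be the event that all members of $S$ output $y$ in the $S$-run from $\tau$. Let $\Phi(\tau)$ be the event that $A_S(\tau)$ holds for all $n$ intervals $S$ of size $t$.

Property 1 follows from correctness. Property 2 follows from (P1), since $t$ shares are independent of $y$.

For property 3, first take a set $S$ of size $t$ and a subset $O\subseteq S$ of size $h$. Put $C=N\setminus O$, so that $|C|=t$. Let $B(S,O)$ be the event that $A_C(\tau)$ holds but some member of $O$ does not output $y$ in the $S$-run from $\tau$.

By (P1), after step $\tau$ the coalition $C$ can compute its members' outputs in the $C$-run from $\tau$. Let $v$ be their common value, or $\bot$ if they differ. Apply Lemma 1 to the $S$-run, with the constant sequence $v$. We have $u\ge\Delta$ on $B(S,O)$, and $u\ge0$ whenever $v=y$, and $u\ge-1$ always. Using Lemma 2 for the $C$-run,

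$$\Delta\Pr(B(S,O))\ \le\ \varepsilon+\Pr(v\text{ is wrong})\ \le\ \frac1{W_t(F)}+\eta. \tag{4}$$

Now let player $j$ own step $\tau+1$, and suppose that $\Phi(\tau+1)$ holds while $\Phi(\tau)$ fails. By (P2), $A_C(\tau)$ holds for every interval $C$ of size $t$ that contains $j$. Hence $A_S(\tau)$ fails for one of the $h$ intervals $S$ of size $t$ that avoid $j$.

For each such $S$, fix a cover by $\lceil t/h\rceil$ intervals of size $h$ contained in $S$. One of these intervals, say $O$, has a member who does not output $y$ in the $S$-run from $\tau$. The complement of $O$ is an interval of size $t$ that contains $j$. Therefore $B(S,O)$ occurs.

There are $h\lceil t/h\rceil\le n$ pairs $(S,O)$. By (4), property 3 holds with $\rho=(n/\Delta)(1/W_t(F)+\eta)$. Substituting in (3) proves (a).

**Part (b).** Define the *verdict* of an $S$-run to be the unique element of $Y$ that is output by at least $d$ members of $S$. If there is no such element, or more than one, the verdict is $\bot$.

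Now let $A_S(\tau)$ mean that the $S$-run from $\tau$ has verdict $y$. Let $\Phi(\tau)$ mean that this holds for every set $S$ of size $t$. Properties 1 and 2 hold as before.

By Lemma 2 with $s=d$, the probability that some wrong value is output by $d$ members in a given run is at most

$$\gamma=2^n\left(\frac1{F^d d!}+\frac\varepsilon F\right).$$

Let $B(S,O)$ now mean that $A_{N\setminus O}(\tau)$ holds and that *no* member of $O$ outputs $y$ in the $S$-run from $\tau$. Take $v$ to be the verdict of the $(N\setminus O)$-run. The argument for (4) gives $\Delta\Pr(B(S,O))\le\varepsilon+\gamma$.

Suppose that $\Phi(\tau+1)$ holds and $A_S(\tau)$ fails. Then the owner $j$ of step $\tau+1$ is outside $S$. Either a wrong value is output by $d$ members of $S$, or fewer than $d$ members output $y$. In the second case there is a set $O\subseteq S$ of $t-d+1=h$ players, none of whom outputs $y$. Since $j\in N\setminus O$, (P2) shows that $B(S,O)$ occurs.

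There are at most $2^n$ sets $S$ and $3^n$ pairs $(S,O)$. Thus

$$\Pr(\Phi(\tau+1)\setminus\Phi(\tau))\ \le\ 2^n\gamma+3^n\,\frac{\gamma+\varepsilon}{\Delta}\ \le\ 6^n\Big(1+\frac1\Delta\Big)\Big(\frac1{F^d d!}+\eta\Big).$$

Substituting in (3) proves (b). □

## 5. OUR PROTOCOL

The protocol is a sequence of 3-stage games. In each game every player privately obtains one of three *cards*.

- **hold $v$**: write $v$ in the register.
- **idle**: leave $\bot$ in the register.
- **cancel**: prove to everyone that the game is fake.

In a true game everyone holds the secret. A fake game has $h$ cancel cards, so a coalition can mislead someone only if it owns all of them. It then owns at most $t-h=d-1$ other cards. The weights of Definition 3.6 ensure that, whatever those cards show, it is unlikely that an outsider holds a value.

**The values of $\beta$, $G$ and $p$:**

Assume that $D(b)<c_0$, and put

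$$\beta=c_0-D(b),\qquad G=\frac{c_0(1+F)}{\beta}-1,\qquad p=\frac{\beta}{\beta+\binom nt W_t(G)} .$$

Given $\varepsilon>0$, choose integers $R$ and then $\kappa$ so that

$$(1+F+\Delta)\Big((1-p)^{R-1}+(2nR+n^2)\,2^{-\kappa}\Big)\le\varepsilon. \tag{5}$$

Let $GF(q)$ be a field with $q\ge2^\kappa$ that is large enough to encode any card.

Table 1. The dealer's algorithm

> **Dealer($y$)**
>
> Give each player an *m-out-of-n* Shamir share of $y$. Then prepare games $1,\dots,R$ with independent randomness.
>
> - **Type.** Game $R$ is true. Each earlier game is true with probability $p$ and fake otherwise.
> - **Passwords.** Give each player $j$ a uniform password $\pi_j\in\{0,1\}^\kappa$.
> - **Cards of a true game.** Every card is "hold $y$".
> - **Cards of a fake game.** Choose a uniform set $T$ of $t$ players. Choose an admissible $L\subseteq T$ with probability $w(L)/W_t(G)$, using the weights with parameter $G$. Draw $v$ from $D$, independently of $y$. Players in $L$ get "hold $v$". Players in $T\setminus L$ get "idle". Players outside $T$ get "cancel", and this card lists $\pi_1,\dots,\pi_n$.
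> - **Sealing.** Encode the card of $j$ as $c_j\in GF(q)$. Give $j$ a uniform key $\alpha_j\in GF(q)$. Split $(c_j,\alpha_jc_j)$ into $n$ uniformly random summands $e_{1j},\dots,e_{nj}\in GF(q)^2$, and give $e_{ij}$ to player $i$. The card itself is not handed out.

Table 2. The algorithm of player $j$ in one game

> **Player$_j$**
>
> Messages are labelled by game and stage. Only the first message received from each sender with a given label is used.
>
> - **Stage 1.** Broadcast $e_{ji}$ for all $i\ne j$. Wait for the stage 1 messages of all other players, and add up the summands of your own card. If the sum is not $(c,\alpha_jc)$ for some card $c$, halt.
> - **Stage 2.** Broadcast "ready". Wait for a stage 2 message, of any content, from every other player.
> - **Stage 3.** If the card is "cancel", broadcast its passwords and begin the next game. Otherwise broadcast "ok", and write $v$ in the register if the card is "hold $v$". Then wait.
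>   - If a stage 3 message arrives with $\pi_j$ in position $j$, write $\bot$ and begin the next game.
>   - If stage 3 messages have arrived from all other players and none has $\pi_j$ in position $j$, halt.

**Theorem 2.** *Let $n/2\le t<m\le n$ and $D(b)<c_0$. For every $\varepsilon>0$, the scheme above is an asynchronous m-out-of-n scheme that is ε-resilient to coalitions of size $t$, for both versions of the utilities. Its round complexity is at most*

$$4+\frac3\beta\binom nt W_t(G).$$

**Proof.** There are four things to establish.

1. The scheme is correct and private, and has the stated round complexity.
2. Successful forgeries and the last game together contribute at most ε to a coalition's expected utility.
3. Without forgeries, a coalition receives information at only two moments of each game.
4. Stopping after either moment has expected utility at most $0$.

The all-or-nothing utilities are no larger than those in the table of Definition 3.4, so we use the table.

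*Item 1.* The Shamir shares let any $m$ players determine $y$. Any $m-1$ players lack a summand of every card, so their shares are independent of $y$.

When everyone follows the protocol, each fake game is cancelled, and everyone halts with $y$ in the first true game. After the first round, a game takes at most three rounds. The expected number of games is at most $1/p$, which gives the bound.

*Item 2.* Fix a coalition $C$ with $|C|\le t$, and fix its strategy. In the *idealized execution*, an outsider rejects every sum that differs from the dealt one, and ignores passwords in a true game.

In this execution the coalition's view is independent of each outsider's key $\alpha_j$, because $e_{jj}$ is never sent. A sum altered by $(e,e')\ne(0,0)$ would pass the real check only if $e'=\alpha_je$. This has probability at most $1/q$.

The view is also independent of an outsider's password in a true game, and she examines at most $n$ guesses at it. No outsider goes past the first true game. Hence the real and idealized executions differ with probability at most $(nR+n^2)2^{-\kappa}$.

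Game $R$ is reached in the idealized execution with probability at most $(1-p)^{R-1}$. Utilities lie between $-1$ and $F+\Delta$. By (5), it remains to show that the idealized executions that end before game $R$ contribute at most $0$.

*Item 3.* We describe a simulator for the coalition's view. It draws the passwords and the coalition's keys, Shamir shares and summands by itself. When an outsider sends a stage 1 message, it uses fresh uniform summands, with the exception stated in (i). It is given information at two moments.

(i) When the last outsider begins a game, the simulator is told the cards of $C$. It chooses that outsider's summands for these cards so that the sums are right.

(ii) When the first outsider enters stage 3, the simulator is told whether the game is true and, if it is fake, the set $T$.

The summands have the right distribution because no outsider $j$ sends $e_{jj}$. The simulator knows which sums were altered, so it knows which outsiders send "ready". Holders and idle players behave identically apart from their registers, so (ii) supplies everything needed for stage 3. The simulation is therefore exact.

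Suppose the simulator never asks for more information after a given moment. Then this event, and the coalition's output, are determined by the information given so far and by independent coins. We may therefore treat the coalition as deciding at each moment whether to stop.

*Item 4.* Let $r<R$ be the last game that all outsiders begin. The earlier games were fake, so they say nothing about $y$ or about the cards of game $r$.

If one outsider enters stage 3 of game $r$, then every player has broadcast a stage 2 message. Every outsider then enters stage 3 eventually. We consider three cases, using the following consequence of Definition 3.4:

$$u\ \le\ -1+(1+F)\,\mathbf 1_{\text{some outsider is wrong}}+\frac1{c_0}\,\mathbf 1_{C\text{ outputs }y}. \tag{6}$$

**Case 1: No outsider enters stage 3.**

All outsiders output $\bot$. Condition on the information at moment (i). Unless all cards of $C$ say "hold $v$" for one value $v$, the game is fake.

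Suppose that they do all say this. A true game produces these cards with probability $pD(v)$. Fix a set $T_0\supseteq C$ of size $t$. A fake game with $L=T=T_0$ produces them with probability

$$\frac{(1-p)\,D(v)}{\binom nt W_t(G)}=\frac{p\,D(v)}\beta .$$

So the game is true with conditional probability at most $\beta$. Given that it is fake, $y$ still has distribution $D$. The coalition is thus right with probability at most $\beta+D(b)=c_0$. By (6), its expected utility is at most $0$.

**Case 2: The outsiders enter stage 3 of a true game.**

They all write $y$ and never erase it. The utility is at most $0$.

**Case 3: The outsiders enter stage 3 of a fake game.**

Suppose that an outsider has a cancel card. No other outsider can halt before receiving her stage 3 message, and it contains every password. All outsiders then begin the next game, contrary to the choice of $r$.

Hence all outsiders lie in $T$. There are at least $h$ of them, so $|C\cap T|\le t-h=d-1$.

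Condition on the information at moment (ii). It determines $I=L\cap C$, which is admissible and different from $T$. The choice $L=I$ is consistent with this information, and under it no outsider writes a value. Every other consistent choice is an admissible proper superset of $I$. By Definition 3.6, those choices have total weight at most $w(I)/G$.

So an outsider is wrong with probability at most $1/(1+G)$. The coalition is right with probability at most $D(b)$. By (6), its expected utility is at most

$$-1+\frac{1+F}{1+G}+\frac{D(b)}{c_0}\ =\ -1+\frac{\beta+D(b)}{c_0}\ =\ 0 .$$

□

**Corollary 1.** *Fix $\Delta>0$ and $D$ with $D(b)<c_0$. Let $n/2\le t<m\le n$, $F\ge1$ and $0<\varepsilon\le(nF)^{-d}$. For either version of the utilities, the optimal round complexity of asynchronous schemes that are ε-resilient to coalitions of size $t$ lies between*

$$2^{-O(n)}(nF)^{2t-n+1}\qquad\text{and}\qquad 2^{O(n)}(nF)^{2t-n+1}.$$

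*The constants depend only on $\Delta$ and $D(b)$.*

**Proof.** We have $e^{-n}n^d\le d!\le t!/h!\le n^d$, as well as $\eta\le2\varepsilon$ and $1+G\le2c_0F/\beta$. Substitute these and (1) in Theorems 1 and 2. □

The bounds are closer when the secret is harder to guess. If $F\ge1$ and $D(b)\le c_0/n$, then $G/F\le(n+1)/(n-1)$. Since $W_t$ is a polynomial of degree $d\le n-1$ with nonnegative coefficients, $W_t(G)\le e^2W_t(F)$. For $t=n-1$, fixed $\Delta$ and $\eta\le1/W_t(F)$, Theorems 1(a) and 2 then agree within a factor $O(n^3)$.

## 6. ADDITION OF SYNCHRONY

Suppose now that each stage occupies one synchronous round. A coalition may hear all outsiders before it speaks in that round, but a missing message is noticed by everyone. We can then keep the cancel cards hidden until a coalition has irrevocably stopped the protocol.

Keep $\beta$ and $G$, and put

$$a=(1+G)^{-1/h},\qquad p=\frac{\beta a^n}{1+\beta a^n}.$$

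Choose $R$ and $\kappa$ by (5). In a fake game, the dealer draws $v$ from $D$. Each player independently gets "hold $v$" with probability $a$, and "cancel" otherwise. The dealer also seals a second card for each player, with a fresh key, stating whether the game is true. The rest of Table 1 is unchanged.

A game is played as follows.

1. The first cards are opened and checked as in stage 1 of Table 2.
2. Each player whose check passed broadcasts "ready". If any "ready" is missing, everyone halts with $\bot$.
3. The second cards are opened and checked in the same way. A player whose check fails does not halt yet.
4. Each player whose check passed broadcasts "done". If all $n$ do so, they output the held value and halt when the game is true, and begin the next game when it is fake.
5. If some "done" is missing, the players with cancel cards broadcast their passwords, and everyone halts. A holder who has not received her password outputs the held value. All others output $\bot$.

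**Theorem 3.** *Let $n/2\le t<m\le n$ and $D(b)<c_0$. For every $\varepsilon>0$, this is an m-out-of-n scheme for synchronous non-simultaneous broadcast that is ε-resilient to coalitions of size $t$, for both versions of the utilities. Its expected number of rounds is at most*

$$4+\frac4\beta(1+G)^{n/(n-t)} .$$

**Proof.** When everyone follows the protocol, a game takes four rounds, and the expected number of games is at most $1/p$. Correctness, privacy and the passage to the idealized execution are as in Theorem 2. There are now twice as many checks, which (5) allows for. The simulator is told the coalition's first cards in stage 1 and the type of the game in stage 3. There are three ways to end in a game before game $R$.

**Case 1: A "ready" is missing.** All outsiders output $\bot$. The game can be true only if all cards of $C$ are hold cards. Even then, its conditional odds of being true are $\beta a^n/a^{|C|}\le\beta$. So $C$ is right with probability at most $\beta+D(b)=c_0$, and (6) gives expected utility at most $0$.

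**Case 2: A true game passes stage 2.** Every outsider holds $y$ and outputs it in stage 4 or stage 5. The utility is at most $0$.

**Case 3: A fake game reaches stage 5.** The decision to bring this about is independent of the outsiders' card types. If any outsider has a cancel card, all outsiders output $\bot$. So an outsider is wrong with probability at most $a^h=1/(1+G)$. The coalition's whole view, including stage 5, is independent of $y$. The last calculation in the proof of Theorem 2 gives expected utility at most $0$. □

Take $t=0.6n$, fix $D$ and the utilities with $D(b)<c_0$ and $F\ge1$, and let ε be as in Corollary 1. The synchronous scheme takes $O(1)$ expected rounds, while the asynchronous optimum is $2^{\Theta(n\log n)}$.

## 7. CONCLUSION AND FUTURE WORK

Against coalitions of size $t\ge n/2$ that gain by misleading an outsider, stronger authentication cannot replace time. For sufficiently small ε, the optimal asynchronous round complexity has exponent exactly $2t-n+1$ in that gain. The following questions remain open.

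- Can the factor $\binom nt$ in Theorem 2 be removed? It matters most when $t$ is just above $n/2$.
- What is the exact exponent of $F$ on a synchronous channel?
- Can the round complexity of Theorem 2 be achieved by a scheme that is also immune to backward induction?

## A. PROOF OF INEQUALITY (1)

For $i<d$, let $w_i$ be the weight of a subset of $J$ of size $i$. Let $z_i$ be the total weight of its admissible supersets, including itself. The only admissible proper superset of a set of size $d-1$ is $J$. Hence $w_{d-1}=x$ and $z_{d-1}=1+x$.

A set of size $i<d-1$ has $s-i$ admissible supersets of size $i+1$, and each of its admissible proper supersets contains one of them. Therefore

$$w_i\ge x\,(s-i)\,w_{i+1},\qquad z_i\le(1+x)(s-i)\,z_{i+1}.$$

Apply these for $i=0,\dots,d-2$. Since $s(s-1)\cdots(s-d+2)=s!/(s-d+1)!$ and $w_0\le W_s(x)=z_0$, inequality (1) follows. ∎
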